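# Finite Differences of Order 4/3 for Elliptic Constrained Optimal Control Problems with Regular Curved Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The five-point discretization of distributed elliptic control problems with box constraints on a square is analyzed. The data are assumed to be smooth, and the limiting bang-bang control is assumed to have a regular switching curve. The errors of the state and of the adjoint are bounded in terms of the curvature of this curve and of the interior boundary of the control region, uniformly for all weights $\nu\in[0,1]$ of the control cost. The order is $4/3$ if the curvature has only simple zeros, and this order is sharp. It is at least $1.37$ if the curves stay inside the domain and their curvature does not vanish. For fixed $\nu>0$ no assumption on the switching curve is needed.

**Keywords:** constrained optimal control problems, finite differences, bang-bang control, lattice points

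**AMS Subject Classification:** 49M25, 65N06, 65N15, 11P21

## 1. Introduction

Finite differences allow control constraints to be imposed separately at each grid point. Borzì and Kunisch [1] used this to construct a multigrid solver that applies for small weights $\nu$ of the control cost, including $\nu=0$. For the underlying scheme they proved errors of order $h$ in the control, the state and the adjoint [1, (15)–(17)]. That analysis requires $\nu>0$, and its constants depend on $\nu$.

More is known for finite elements. For fixed $\nu>0$, order two or higher is obtained by postprocessing [17], variational discretization [11] and mass lumping [18], partly under assumptions on the active set. Variational discretization is almost second-order accurate also for bang-bang controls that satisfy a measure condition [7]; see [20] for estimates that are robust in $\nu$. In that method the control is not a grid function, and its jumps are resolved inside the elements. For controls tied to the mesh, the bounds known to us for $\nu=0$ are at most of first order [2, 3, 13].

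First order may seem to be the limit for the scheme of [1]. The control term jumps across the boundary of the control region and, if $\nu=0$, across the switching curve, and the grid locates a jump only to within $h$. We show that these errors cancel along a curved interface. For smooth data, a regular switching curve and curvature with only simple zeros, the unmodified scheme approximates the state and the adjoint with order $4/3$. This holds on every uniform grid, with one constant for all $\nu\in[0,1]$. The control converges with the same order in the discrete $L^1$-norm, up to a logarithm.

The cancellation is the one familiar from counting lattice points. We use the estimates of van der Corput [6, 15] and Huxley [12]. The role of inflection points in such counts is also known [5]. Our contribution is to carry these estimates over to the optimality system, where the interface is unknown, depends on $\nu$ and may reach the Dirichlet boundary, and to prove a matching lower bound.

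Section 2 describes the model problem and the assumptions. In Section 3 we state the accuracy results and reduce them to a quadrature error. Section 4 treats grid points near a curve, and Section 5 completes the proofs. Lower bounds and a connection with the Gauss circle problem are given in Section 6, which is followed by conclusions.

## 2. Constrained optimal control problems

Let $\Omega=(0,1)^2$ and $0\le\nu\le1$. The control region $\omega$ is either $\Omega$ or an open set with $C^3$ boundary and $\bar\omega\subset\Omega$. Let $B$ denote multiplication by the indicator function $1_\omega$. We consider

$$
\begin{cases}
\min\ \frac12\|y-z\|_{L^2(\Omega)}^2+\frac\nu2\|Bu\|_{L^2(\Omega)}^2,\\
-\Delta y=Bu+g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
\underline u\le u\le\bar u\ \text{ in }\omega .
\end{cases}\tag{1}
$$

Throughout, the data are smoother than in [1]:

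$$
g\in L^\infty(\Omega),\qquad z\in W^{2,4}(\Omega),\qquad \underline u,\bar u\in C^3(\bar\Omega),\qquad \underline u<\bar u. \tag{2}
$$

The letter $c$ stands for positive constants independent of $h$ and $\nu$, and $a\simeq a'$ means $a/c\le a'\le ca$. We put

$$
K=1+\max_{\bar\Omega}\max\{|\underline u|,|\bar u|\},\qquad d(x)=\operatorname{dist}(x,\partial\Omega),\qquad b(x)=x_1(1-x_1)x_2(1-x_2).
$$

Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. Problem (1) has a unique solution [1]. It is characterized by

$$
y=S(Bu+g),\qquad p=S(z-y),\qquad (\nu u-p)(v-u)\ge0\quad\text{for all }v\in[\underline u(x),\bar u(x)], \tag{3}
$$

where the inequality holds for almost every $x\in\omega$. We write $y_\nu,u_\nu,p_\nu$ when the weight matters. Two pairs $(u,p)$ and $(u',p')$ that satisfy the inequality at the same point obey

$$
\nu(u-u')^2\le(u-u')(p-p'). \tag{4}
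$$

For $\nu>0$ let $\Pi_\nu(p)=\max\{\underline u,\min\{\bar u,p/\nu\}\}$. Let $\Pi_0(p)$ equal $\bar u$ where $p>0$ and $\underline u$ elsewhere. We use $u_\nu=\Pi_\nu(p_\nu)$ to define the optimal control at every point of $\bar\Omega$. For $\nu=0$ this is justified by assumption (H) below.

Odd reflection and periodic elliptic regularity show that

$$
S:L^r\to W^{2,r},\qquad S^2:L^r\to W^{4,r}\quad(1<r<\infty),\qquad S:H_0^1\to H^3
$$

are bounded. Hence $y_\nu$ and $p_\nu$ are bounded in $H^2(\Omega)$ and in $C^{1,\alpha}(\bar\Omega)$ for every $\alpha<1$. By Schauder estimates, $p_\nu$ is bounded in $C^{3,1/2}$ on compact subsets of $\bar\Omega$ that contain no corner.

The *switching curve* $\Gamma$ is the closure of $\{x\in\bar\omega\cap\Omega:p_0(x)=0\}$. It may be empty. We say that **(H)** holds if the following two conditions are satisfied.

**(H1)** $\nabla p_0\ne0$ on $\Gamma\cap\Omega$. If $\omega\neq\Omega$, the restriction of $p_0$ to $\partial\omega$ has only simple zeros.

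**(H2)** If $\omega=\Omega$, then $|p_0|\ge b/c$ near the corners, the normal derivative of $p_0$ has only simple zeros on the open sides, and $\Gamma$ has nonzero curvature at these zeros.

Condition (H2) gives the following picture near the side $x_2=0$, and likewise near the other sides. The function $q_\nu=p_\nu/x_2$ is $C^2$ up to the open side. For a small $\rho_0>0$, the strip $0<x_2\le\rho_0$ splits into finitely many rectangles $I\times(0,\rho_0]$ of two types:

- *Type I:* $|q_0|\ge\min\{x_1,1-x_1\}/c$.
- *Type II:* the rectangle stays away from the corners and $|\partial_1q_0|\ge1/c$. The zero set of $q_0$ is a graph $x_1=f(x_2)$ with $|f''|\simeq1$, which stays away from the ends of $I$.

The $L^1$ estimate in the next proof is the standard regularization argument of [21].

**Lemma 1.** If (H) holds, then $\|p_\nu-p_0\|_{C^2(\bar\Omega)}\le c\nu^{1/2}$, and $\|p_\nu-p_0\|_{C^3(\bar\Omega)}\to0$ as $\nu\to0$.

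*Proof:* By (H1) and the description above, the set $\{x\in\omega:|p_0|\le s\}$ has measure at most $cs\log(2+1/s)$. Let $e=B(u_0-u_\nu)$. Then $p_0e=|p_0||e|$ and $p_0-p_\nu=-S^2e$, so (3) gives

$$
\int_\Omega|p_0||e|\le\nu\int_\Omega u_\nu e-\|Se\|_{L^2}^2\le K\nu\|e\|_{L^1}.
$$

Thus the set $\{|p_0|>2K\nu\}$ carries at most half of $\|e\|_{L^1}$. Since $e$ is bounded, we get $\|e\|_{L^1}\le c\nu\log(2/\nu)$. It follows that $\|e\|_{L^{3/2}}\le c\nu^{1/2}$ and $\|e\|_{L^4}\to0$. Now use the embeddings $W^{4,3/2}\subset C^2$ and $W^{4,4}\subset C^3$. □

In particular, $|p_\nu-p_0|\le c\nu^{1/2}b$, and $q_\nu\to q_0$ in $C^2$ away from the corners. If $\omega=\Omega$, the properties of both types of rectangles therefore hold for $q_\nu$ when $\nu$ is small. On each line $x_2=\text{const}\le\rho_0$ they imply

$$
h\,\#\{i:0<ih<1,\ |q_\nu(ih,x_2)|\le\tau\}\le c(\tau+h). \tag{5}
$$

Our estimates involve the curvature $\kappa$ of $\Gamma$. Within the class (H), simple zeros of $\kappa$ are not a severe restriction.

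**Lemma 2.** Every target satisfying (H) is a limit in $W^{2,4}(\Omega)$ of targets that satisfy (H) and for which the curvature of $\Gamma$ has only simple zeros.

*Proof:* The zeros of $\kappa$ form a compact subset of $\Omega$. Let $\zeta\in C_c^\infty(\Omega)$ equal one near this set. Among the 3-jets of functions $P$ with $\nabla P\neq0$, the equations $P=\kappa=\partial_s\kappa=0$ define a submanifold of codimension three. Here $\kappa$ and the arc length $s$ refer to the level curve of $P$. By Thom's transversality theorem [8], a dense set of smooth functions of two variables avoids this submanifold.

Since $p_0\in W^{4,4}_{\rm loc}(\Omega)$, we can choose such a $P$ close to $p_0$ in $W^{4,4}$ near $\operatorname{supp}\zeta$. Then $\tilde p=p_0+\zeta(P-p_0)$ satisfies (H), and the curvature of its switching curve has only simple zeros. By (3), $\tilde p$ is the optimal adjoint for $\nu=0$ and the target $\tilde z=-\Delta\tilde p+S(B\Pi_0(\tilde p)+g)$. As $P\to p_0$ we have $B\Pi_0(\tilde p)\to Bu_0$ in $L^4$, and hence $\tilde z\to z$ in $W^{2,4}$. □

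## 3. Finite difference optimality system

Let $h=1/n$ with $n\ge2$, $\Omega_h=\Omega\cap h\mathbb Z^2$ and $\omega_h=\omega\cap\Omega_h$. We denote by $A_h=-\delta_1^2-\delta_2^2$ the five-point operator with zero boundary values. As in [1], the data are restricted by $\tilde R_h=T_1T_2$, where $T_i$ averages in $x_i$ against the normalized hat function on $[-h,h]$. The scheme [1, (13)] is

$$
\begin{aligned}
A_hy_h&=Bu_h+\tilde R_hg,\qquad A_hp_h=\tilde R_hz-y_h&&\text{in }\Omega_h,\\
u_h&\in[\underline u,\bar u],\qquad(\nu u_h-p_h)(v-u_h)\ge0\quad\text{for all }v\in[\underline u,\bar u]&&\text{in }\omega_h.
\end{aligned}\tag{6}
$$

It is uniquely solvable for every $\nu\ge0$, being the optimality system of a strictly convex problem on a compact set.

We write $(v,w)_h=h^2\sum_{\Omega_h}vw$, with norm $|\cdot|_0$, and $|v|_{\ell^r}^r=h^2\sum_{\Omega_h}|v|^r$. The maximum norm on $\Omega_h$ is $|\cdot|_\infty$, and the discrete $H^1$-norm is $|\cdot|_1$. In these expressions, functions on $\Omega$ are evaluated at the nodes.

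Let $\Sigma$ be a finite union of compact curves with curvature $\kappa$. We call $\Sigma$ *strictly curved* if $\Sigma\subset\Omega$ and $\kappa$ has no zeros. Define

$$
\varepsilon_\Sigma(h)=
\begin{cases}
h^{1.37}&\text{if $\Sigma$ is strictly curved},\\[2pt]
h^{4/3}+h^{3/2}\displaystyle\int_\Sigma\big(|\kappa|+h^{1/3}\big)^{-3/2}\,ds&\text{otherwise}.
\end{cases}\tag{7}
$$

We always have $h^{1.37}\le\varepsilon_\Sigma\le ch$. If $\kappa\ne0$ almost everywhere, dominated convergence gives $\varepsilon_\Sigma=o(h)$. If $\kappa$ has only simple zeros, the integral is $O(h^{-1/6})$, so that $\varepsilon_\Sigma\le ch^{4/3}$.

Put $L_h=1+|\log h|$ if $\omega=\Omega$, and $L_h=1$ otherwise. Our main result is the following.

**Theorem 1.** Assume (2) and (H). Let $\Sigma=\Gamma\cup(\partial\omega\cap\Omega)$ and $\varepsilon=\varepsilon_\Sigma(h)$. For all $h=1/n$ and all $\nu\in[0,1]$,

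$$
|y_h-y|_0+|p_h-p|_\infty\le c\,\varepsilon, \tag{8}
$$

$$
|B(u_h-u)|_{\ell^1}\le c\,L_h\,\varepsilon,\qquad |B(u_h-u)|_0\le c\,L_h^{1/2}\frac{\varepsilon}{\sqrt{\nu+\varepsilon}}. \tag{9}
$$

In particular, the errors in (8) are $O(h^{4/3})$ if the curvature of $\Sigma$ has only simple zeros.

For a fixed positive weight, which is the case analyzed in [1], only the control region matters.

**Theorem 2.** Assume (2), $\bar\omega\subset\Omega$ and $0<\nu\le1$. Without any assumption on the solution,

$$
|y_h-y|_0+|p_h-p|_0+\nu|B(u_h-u)|_0\le c\,\nu^{-1}\varepsilon_{\partial\omega}(h).
$$

Both theorems are proved in Section 5. We first reduce them to a quadrature problem. For a bounded Borel function $v$ put

$$
E_h(v)=h^2\sum_{x\in\Omega_h}v(x)-\int_\Omega v,\qquad D_h(v)=\sup\big\{|E_h(v\phi)|:\phi\in H^2\cap H_0^1,\ \|\phi\|_{H^2}\le1\big\}.
$$

We use the following standard inequalities [14], the second of which is dual to the first:

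$$
|A_h^{-1}v_h|_\infty\le c|v_h|_0,\qquad|A_h^{-1}v_h|_0\le c|v_h|_{\ell^1},\qquad|v_h|_\infty\le c|\log h|^{1/2}|v_h|_1. \tag{10}
$$

Let $I_h$ denote bilinear interpolation. Since $W^{2,1}\subset C^0$ in two dimensions, the Bramble–Hilbert lemma gives

$$
|w-\tilde R_hw|_0\le ch^2\|w\|_{H^2},\qquad\|w-I_hw\|_{L^1}\le ch^2\|w\|_{W^{2,1}}.
$$

The second bound implies

$$
|E_h(w)|\le ch^2\|w\|_{W^{2,1}}\qquad\text{if }w=0\text{ on }\partial\Omega. \tag{11}
$$

The next lemma rests on the classical technique of mollified right-hand sides [14].

**Lemma 3.** The following estimates hold.

(a) $|A_h^{-1}\tilde R_hv-Sv|_0\le ch^2\|v\|_{L^2}$.

(b) $|A_h^{-1}\tilde R_hv-Sv|_\infty\le ch^{7/5}\|v\|_{C^{0,1}(\bar\Omega)}$.

(c) $|A_h^{-1}v-Sv|_0\le c\,(D_h(v)+h^2\sup|v|)$.

*Proof:* Put $w=Sv$ and $e=A_h^{-1}\tilde R_hv-w$. From $T_i\partial_i^2=\delta_i^2$ we obtain

$$
A_he=\delta_1^2(w-T_2w)+\delta_2^2(w-T_1w). \tag{12}
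$$

Here $w-T_2w$ vanishes for $x_1\in\{0,1\}$, and $w-T_1w$ vanishes for $x_2\in\{0,1\}$. The operators $A_h^{-1}\delta_i^2$ have norm at most one, and $|w-T_iw|_0\le ch^2\|w\|_{H^2}$. This proves (a).

Next test (12) with $e$ and sum by parts. The first differences of $w-T_iw$ vanish for quadratic $w$, so the Bramble–Hilbert lemma gives $|e|_1\le ch^{k-1}\|w\|_{H^k}$ for $k=2,3$. A cutoff at distance $h$ from $\partial\Omega$ splits a function $v$ of Lipschitz norm one as $v_1+v_2$, with $\|v_1\|_{L^2}\le ch^{1/2}$ and $\|v_2\|_{H_0^1}\le ch^{-1/2}$. Taking $k=2$ for $v_1$ and $k=3$ for $v_2$ gives $|e|_1\le ch^{3/2}$. Now (b) follows from (10).

For (c), let $\eta_h$ be a grid function with zero boundary values and $|\eta_h|_0=1$. Put $\phi=SI_h\eta_h$, so that $\|\phi\|_{H^2}\le c$. We have

$$
\tilde R_hI_h\eta_h=(1+h^2\delta_1^2/6)(1+h^2\delta_2^2/6)\eta_h,
$$

and therefore (a) gives $|A_h^{-1}\eta_h-\phi|_0\le ch^2$. Moreover, $(\tilde R_hSv,\eta_h)_h=\int_\Omega Sv\,I_h\eta_h=\int_\Omega v\phi$. Hence

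$$
(A_h^{-1}v-Sv,\eta_h)_h=E_h(v\phi)+O(h^2\sup|v|).\qquad\square
$$

**Lemma 4.** Let $\nu>0$, or let (H) hold. Put $\hat p=A_h^{-1}(\tilde R_hz-y)$ and $\hat u=\Pi_\nu(\hat p)$. Then

$$
|\hat p-p|_0\le ch^2,\qquad|\hat p-p|_\infty\le ch^{7/5},\qquad|p_h-\hat p|_\infty\le c|y_h-y|_0, \tag{13}
$$

$$
|y_h-y|_0\le c\,\big(h^2+D_h(Bu)+|B(\hat u-u)|_{\ell^1}\big). \tag{14}
$$

*Proof:* We have

$$
\hat p-p=(A_h^{-1}\tilde R_h-S)(z-y)+A_h^{-1}(\tilde R_hy-y),\qquad p_h-\hat p=-A_h^{-1}(y_h-y).
$$

Lemma 3 and (10) give (13). Let $\xi=A_h^{-1}(B\hat u+\tilde R_hg)-y$. By (4),

$$
0\le(B(u_h-\hat u),p_h-\hat p)_h=-(y_h-y-\xi,\,y_h-y)_h .
$$

Thus $|y_h-y|_0\le|\xi|_0$. Finally,

$$
\xi=A_h^{-1}B(\hat u-u)+(A_h^{-1}-S)Bu+(A_h^{-1}\tilde R_h-S)g,
$$

and (14) follows from (10) and Lemma 3. □

## 4. Grid points near a curve

Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. For a function $f$ on a bounded interval $J$ define

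$$
\Theta(f;J)=\sup_{J',\,\theta}\Big|\sum_{ih\in J'}\psi\big(f(ih)/h+\theta\big)\Big|,
$$

where $J'$ runs through the subintervals of $J$ and $\theta\in\mathbb R$. This quantity is monotone and subadditive in $J$.

An interval $(a,a']$ contains $a'-a+\psi(a)-\psi(a')$ integers. Hence, for $\tau\ge0$,

$$
\#\{x\in h\mathbb Z^2:x_1\in J,\ |x_2-f(x_1)|\le\tau\}\le\frac{2\tau}h\Big(\frac{|J|}h+1\Big)+2\Theta(f;J). \tag{15}
$$

We quote two results from number theory.

*Van der Corput's estimate* [6, 15]. If $F\in C^2[a,a']$ and $0<\lambda\le|F''|\le C\lambda$, then

$$
\Big|\sum_{a\le m\le a'}\psi(F(m))\Big|\le c(C)\big((a'-a)\lambda^{1/3}+\lambda^{-1/2}+1\big).
$$

*Huxley's estimate* ([12, Proposition 3]; we use a special case of the formulation in [9, Proposition 4.3]). Let $F\in C^3[1,2]$ satisfy $1/C\le|F^{(j)}|\le C$ for $j=1,2,3$. If $M\geq 2$, $N/C\le M\le N$ and $M'\le2M$, then

$$
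\Big|\sum_{M\le m\le M'}\psi\big(NF(m/M)\big)\Big|\le c(C)\,N^{131/208}(\log N)^{18627/8320}.
$$

Apply the first estimate to $F(m)=f(mh)/h+\theta$. This gives

$$
\Theta(f;J)\le c\,\big(|J|h^{-2/3}+(hk)^{-1/2}\big)\qquad\text{if }|f''|\simeq k\text{ on }J,\quad 0<k\le c. \tag{16}
$$

**Lemma 5.** Let $J$ be a fixed compact interval of length at most one, and let $\|f\|_{C^3(J)}\le c$. Then

$$
h^2\Theta(f;J)\le c\Big(h^{4/3}+h^{3/2}\int_J\big(|f''|+h^{1/3}\big)^{-3/2}dt\Big).
$$

If $|f^{(j)}|\simeq1$ for $j=1,2,3$, then $h^2\Theta(f;J)\le ch^{1.37}$.

*Proof:* The function $k=|f''|+h^{1/3}$ has a Lipschitz constant $\Lambda$ with $1\le\Lambda\le c$. Starting at the left end of $J$, put $t_{j+1}=t_j+k_j/(4\Lambda)$ with $k_j=k(t_j)$. On $J_j=[t_j,t_{j+1}]\cap J$ we have $|k-k_j|\le k_j/4$.

If $k_j\ge2h^{1/3}$, then $|f''|\simeq k_j$ on $J_j$, and (16) applies. Otherwise $J_j$ contains at most $ch^{-2/3}\le c(hk_j)^{-1/2}$ points $ih$, so the bound in (16) holds trivially. For every interval but the last, $k_j^{-1/2}\le c\int_{J_j}k^{-3/2}$. For the last one, $(hk_j)^{-1/2}\le h^{-2/3}$. Summation proves the first claim.

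For the second claim we may take $h$ small. Let $i_0,\dots,i_0+M$ be the indices with $ih\in J$. Apply Huxley's estimate with $N=1/h$ and $F(t)=f((i_0+(t-1)M)h)+\theta h$, and note that $2-131/208>1.37$. □

In the next lemma, the sum and the integral in $E_h$ extend over $h\mathbb Z^2$ and $\mathbb R^2$.

**Lemma 6.** Let $f$ be Lipschitz on a compact interval $J$, with $\sup|f'|+\operatorname{Var}f'\le c$. Let $w\in W^{2,1}(\mathbb R^2)$ have compact support in $J\times\mathbb R$, and put $W(t)=w(t,f(t))$. Then $\operatorname{Var}W\le c\|D^2w\|_{L^1}$ and

$$
E_h\big(1_{\{x_2\le f(x_1)\}}w\big)=-h^2\sum_i\psi\big(f(ih)/h\big)W(ih)+O\big(h^2\|D^2w\|_{L^1}\big). \tag{17}
$$

If $\{x_2<f(x_1)\}\subset G\subset\{x_2\le f(x_1)\}$, then

$$
|E_h(1_Gw)|\le ch^2\big(\|D^2w\|_{L^1}+\Theta(f;J)\operatorname{Var}W\big). \tag{18}
$$

*Proof:* Normalize $\|D^2w\|_{L^1}=1$ and extend $f$ by constants. Let $\tilde w$ be the convolution of $w$ with an even smooth mollifier of radius $h$. Integration along coordinate lines gives

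$$
\sup|\tilde w|+\int\sup_{x_2}|\nabla\tilde w|\,dx_1\le c.
$$

This bounds the variation of $\tilde w(\cdot,f(\cdot))$. Letting the radius tend to zero gives the bound for $\operatorname{Var}W$.

By the Bramble–Hilbert lemma, $|w-\tilde w|(x)\le c\int_{|x'-x|<h}|D^2w|$. Thus $\int|w-\tilde w|\le ch^2$, and the sums of $|w-\tilde w|$ over the nodes and over the points $(ih,f(ih))$ are bounded by $c$. It therefore suffices to prove (17) for $\tilde w$.

For $v\in C_c^2(\mathbb R)$, Euler's summation formula and one integration by parts give

$$
h\sum_{jh\le a}v(jh)=\int_{-\infty}^av-h\psi(a/h)v(a)+O\big(h^2\|v''\|_{L^1}\big).
$$

Apply this to $v=\tilde w(ih,\cdot)$ and $a=f(ih)$, multiply by $h$, and sum over $i$. The remainders add up to $O(h^2)$, because mollification at scale $h$ ensures $h\sum_i\|\partial_2^2\tilde w(ih,\cdot)\|_{L^1}\le c$.

The integrals add up to $h\sum_iF(ih)$, where $F(t)=\int_{-\infty}^{f(t)}\tilde w(t,s)\,ds$. In the sense of measures,

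$$
F''=\int_{-\infty}^{f}\partial_1^2\tilde w\,ds+2f'\partial_1\tilde w+(f')^2\partial_2\tilde w+\tilde wf'',
$$

with the last three terms evaluated on the graph. Hence $\operatorname{Var}F'\le c$, and the trapezoidal rule gives $h\sum_iF(ih)=\int F+O(h^2)$. This proves (17).

Summation by parts bounds the sum in (17) by $\Theta(f;J)\operatorname{Var}W$. By (15), at most $2\Theta(f;J)$ nodes lie on the graph. Since $\sup|W|\le\operatorname{Var}W$, (18) follows. □

We now fix local coordinates along $\Sigma$. From here on, $\Sigma$ is the set in Theorem 1 when (H) is assumed, and $\Sigma=\partial\omega\cap\Omega$ otherwise. We write $\varepsilon=\varepsilon_\Sigma(h)$.

Coordinates with respect to any basis $e_1,e_2$ of the lattice $\mathbb Z^2$ preserve the grid and the area. At a point of $\Sigma\cap\Omega$, choose a basis whose vectors are not tangent to the one or two curves through that point. These curves are then locally graphs $x_2=f(x_1)$ with $f'\neq0$. For a curve $\gamma(s)$,

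$$
f''=\pm\det(\gamma',\gamma'')/\det(\gamma',e_2)^3,
$$

so $|f''|\simeq|\kappa|$. If $\kappa\ne0$, then $f'''$ vanishes only when $e_2$ is parallel to the nonzero vector $\det(\gamma',\gamma''')\gamma'-3\det(\gamma',\gamma'')\gamma''$. In the strictly curved case we avoid these directions too. This is possible because only finitely many directions are excluded, and $e_1$ can be replaced by $e_1+je_2$.

We thus obtain finitely many small *patches*, which are coordinate rectangles $J\times\tilde J$ with closure in $\Omega$. Together with the rectangles of type II they cover a neighborhood of $\Sigma$ in $\bar\Omega$. They have the following properties.

- In a patch centered on $\partial\omega$, the set $\omega$ is $\{x_2<f_\omega(x_1)\}$. All other patches lie in $\omega$.
- Under (H), in a patch centered on $\Gamma$ we have $|\partial_2p_0|\ge1/c$, and the zero set of $p_0$ is the graph of a function $f_0$. On the closures of all other patches, $p_0\ne0$.
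- If both graphs occur, then $|f_0'-f_\omega'|\ge1/c$.
- In the strictly curved case, the first three derivatives of $f_0$ and $f_\omega$ stay away from zero.

Lemma 5 gives $h^2\Theta(f_\omega;J)\le c\varepsilon$. We need the same bound for perturbations of $f_0$. Put $\nu_h=h^2/\varepsilon$, so that $h/c\le\nu_h\le h^{5/8}$.

**Lemma 7.** Assume (H). Let $h$ be small, $\nu\le\nu_h$, and $P=p_\nu-\nu v$ with $\|v\|_{C^3}\le c$. In a patch centered on $\Gamma$, the zero set of $P$ is the graph of a function $f$ with

$$
\|f\|_{C^3}\le c,\qquad h^2\Theta(f;J^*)\le c\varepsilon.
$$

Here $J^*$ is the interval $\{t\in J:f\le f_\omega+h^{1/3}\}$ if the patch is centered on $\partial\omega$, and $J^*=J$ otherwise.

*Proof:* By Lemma 1 and the implicit function theorem, $f$ exists and tends to $f_0$ in $C^3$ as $h\to0$, uniformly in $\nu$ and $v$. In particular, $f-f_\omega$ is strictly monotone when both graphs occur. In the strictly curved case, the second part of Lemma 5 applies.

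Otherwise $\nu\le h^{2/3}$, and Lemma 1 gives $\|f-f_0\|_{C^2}\le c\|P-p_0\|_{C^2}\le ch^{1/3}$. Therefore $|f''|+h^{1/3}\simeq|f_0''|+h^{1/3}$. Except for a set of length $O(h^{1/3})$, the points of $J^*$ parametrize a part of $\Gamma$ through $f_0$. The exceptional set contributes at most $ch^{3/2}h^{1/3}h^{-1/2}=ch^{4/3}$ to the first bound of Lemma 5, whose constant does not depend on the interval. □

## 5. Accuracy of the discrete solution

We estimate $D_h(Bu)$ separately for $\nu\ge\nu_h$ and for $\nu\le\nu_h$. Throughout, $\phi\in H^2\cap H_0^1$ and $\|\phi\|_{H^2}\le1$. We may take $h$ small, since all quantities to be estimated are uniformly bounded.

In the first range we use that the second derivatives of a truncated function are finite measures; see [19].

**Lemma 8.** For $0<\nu\le1$,

$$
D_h(Bu)\le c\,(h^2/\nu+\varepsilon V_\nu),\qquad V_\nu=1+\nu^{-1}\operatorname{length}\big(\partial\omega\cap\{|p_\nu|\le K\nu\}\big).
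$$

The term $\varepsilon V_\nu$ can be omitted if $\omega=\Omega$.

*Proof:* Let $\beta$ be smooth and convex, with $\beta(t)=\max\{t,0\}$ for $|t|\ge\eta$, where $0<\eta\le1$. For $v\in H^2(\mathbb R^2)$ with compact support,

$$
\int\beta''(v)|\nabla v|^2=-\int\beta'(v)\Delta v\le\|\Delta v\|_{L^1}.
$$

Since $\beta''\ge0$, this gives $\|D^2\beta(v)\|_{L^1}\le c\|D^2v\|_{L^1}$, independently of $\eta$.

The function $U=\underline u+\beta(p/\nu-\underline u)-\beta(p/\nu-\bar u)$ tends uniformly to $u$ as $\eta\to0$. Extending the arguments of $\beta$ to $\mathbb R^2$, we find

$$
\|U\|_{W^{2,1}}+\|U\|_{W^{1,\infty}}+\|U\phi\|_{W^{2,1}}\le c/\nu. \tag{19}
$$

If $\omega=\Omega$, apply (11) to $U\phi$. Otherwise, observe that $U$ is bounded and equals $\underline u$ or $\bar u$ where $|p|>K\nu$. Its variation along $\partial\omega$ is therefore at most $cV_\nu$. Split $U\phi$ on $\bar\omega$ by a fixed partition of unity. Apply (18) with $f=f_\omega$ in the patches centered on $\partial\omega$, and apply (11) to the part supported in $\omega$. Finally let $\eta\to0$. □

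*Proof of Theorem 2:* We have $V_\nu\le c/\nu$. The map $\Pi_\nu$ has Lipschitz constant $1/\nu$, so (13) gives $|B(\hat u-u)|_{\ell^1}\le ch^2/\nu$. Lemmas 4 and 8 now bound the errors of $y_h$ and $p_h$. For the control, use $\nu|u_h-u|\le|p_h-p|$ on $\omega_h$. □

For $\omega=\Omega$, the same proof applies with $h^2$ in place of $\varepsilon_{\partial\omega}(h)$.

In [1] the errors are measured against the cell averages $R_hy$, $R_hp$ and $R_hu$. Theorem 2 holds in that form too. Indeed, $|y-R_hy|_0+|p-R_hp|_0\le ch^2$. Moreover, (19) gives $|u-R_hu|_\infty\le ch/\nu$ and $|u-R_hu|_{\ell^1}\le ch^2/\nu$, so that $|u-R_hu|_0\le ch^{3/2}/\nu$.

For small $\nu$ and $\omega=\Omega$, the control has a layer along $\partial\Omega$, where curvature is of no help. There we use that $\phi$ vanishes on $\partial\Omega$. Let $\rho=h^{1/5}$. Choose a cutoff $\chi$ with $\chi=1$ for $d\le\rho$, $\chi=0$ for $d\ge2\rho$, and $|D^k\chi|\le c\rho^{-k}$ for $k\le 2$. By the trace inequality, the integrals of $|\nabla\phi|$ and $|\phi|$ over $\{d\le2\rho\}$ are $O(\rho)$ and $O(\rho^2)$. Hence $\|\chi\phi\|_{W^{2,1}}\le c$.

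**Lemma 9.** If $\omega=\Omega$, (H) holds and $\nu\le h^{5/8}$, then $|E_h(u\chi\phi)|\le ch^{11/8}$.

*Proof:* Let $\alpha=15/16$. Sobolev embedding gives $|\phi|\le cd^\alpha$. Since $\int_\Omega uI_h(\chi\phi)=(\tilde R_hu,\chi\phi)_h$, we have

$$
E_h(u\chi\phi)=(u-\tilde R_hu,\chi\phi)_h+O(h^2).
$$

The four sides are treated alike. It therefore suffices to estimate

$$
h\sum_{0<x_2\le2\rho}x_2^\alpha\,\sigma(x_2),\qquad\sigma(x_2)=h\sum_{x_1}|u-\tilde R_hu|(x_1,x_2),
$$

where the sums run over grid values. The rows with $x_2<4h$ contribute $O(h^{1+\alpha})$.

Let $x$ be a node with $x_2\ge4h$, and let $Q_x$ be the closed square of side $2h$ centered at $x$. Since $p$ is bounded in $C^{1,\alpha}$ and vanishes for $x_2=0$,

$$
|\nabla p|\le|q_\nu(x)|+cx_2^\alpha\quad\text{in }Q_x.
$$

Call $x$ *critical* if $|p|\le K\nu$ somewhere in $Q_x$. At any other node, $u$ coincides on $Q_x$ with one of the bounds, and $|u-\tilde R_hu|(x)\le ch^2$. At a critical node,

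$$
x_2|q_\nu(x)|\le K\nu+2h\big(|q_\nu(x)|+cx_2^\alpha\big).
$$

Put $\mu=\min\{1,\nu/x_2\}$. As $q_\nu$ is bounded, we obtain $|q_\nu(x)|\le c(\mu+hx_2^{\alpha-1})$. By (5), the row contains at most $c(\mu/h+x_2^{\alpha-1})$ critical nodes.

At a critical node we also have $|\nabla p|\le c(\mu+x_2^\alpha)$ in $Q_x$. So the oscillation of $u$ on $Q_x$ is at most $c$ and, if $\nu>0$, at most $ch(\mu+x_2^\alpha)/\nu$. Using $\mu/\nu\le1/x_2$, we conclude that

$$
\sigma(x_2)\le ch\,\big(x_2^{\alpha-1}+\mu/x_2\big).
$$

This also holds for $\nu=0$, where $\mu=0$. Finally, $\mu\le(\nu/x_2)^{3/5}$ and $\alpha>3/5$. The remaining rows thus contribute at most $ch(\rho^{2\alpha}+\nu^{3/5})\le ch^{11/8}$. □

**Lemma 10.** If (H) holds, then $D_h(Bu_\nu)\le c\varepsilon$ for all $\nu\in[0,1]$.

*Proof:* If $\omega\ne\Omega$, then (H1) and Lemma 1 give $V_\nu\le c$. Hence Lemma 8 settles the range $\nu\ge\nu_h$ for both kinds of control region.

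Let $\nu\le\nu_h$. The term $E_h(Bu\chi\phi)$ is bounded by Lemma 9 if $\omega=\Omega$, and it vanishes for small $h$ otherwise. For the remaining term we use the pointwise identity

$$
u=\underline u+(\bar u-\underline u)\int_0^11_{\{P_t>0\}}\,dt,\qquad P_t=p_\nu-\nu\big(\underline u+t(\bar u-\underline u)\big).
$$

It suffices to show, uniformly in $t$, that

$$
|E_h(1_\omega w)|+|E_h(1_\omega1_{\{P_t>0\}}w)|\le c\varepsilon
$$

whenever $\|w\|_{W^{2,1}}\le c$ and $w$ is supported in $\{d\ge\rho\}$. Split $w$ by a fixed partition of unity into parts supported in the patches, parts supported in the rectangles of type II, and a remainder supported away from $\Sigma$.

In a patch, each of the two indicator functions is a signed sum of at most two terms. Each term is constant or is the indicator of a subgraph of $f_\omega$, $f$ or $\min\{f,f_\omega\}$, with $f$ from Lemma 7. If both curves occur, only $f_\omega$ and the minimum are needed, because $\omega$ lies below $f_\omega$. The two graphs cross at most once, and

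$$
\Theta(\min\{f,f_\omega\};J)\le\Theta(f_\omega;J)+\Theta(f;J^*).
$$

Thus (11), Lemma 6 and Lemma 7 give the bound $c\varepsilon$.

Consider a rectangle of type II, restricted to $x_2\ge\rho/2$. There $P_t/x_2-q_0$ tends to zero in $C^2$, uniformly in $t$ and $\nu$, because $\nu\rho^{-3}\le h^{1/40}$. Hence the zero set of $P_t$ is a graph $x_1=f(x_2)$ with bounded slope and $|f''|\simeq1$. Lemma 6 and (16) give the bound $ch^{4/3}$. This is at most $c\varepsilon$, since such rectangles occur only if $\Sigma$ is not strictly curved.

In a rectangle of type I we have $|p_\nu|\ge\rho^2/c>K\nu$ wherever $d\ge\rho$. Together with the preceding paragraph and Lemma 1, this shows that $P_t$ has no zeros in $\bar\omega$ on the support of the remainder. Both indicator functions are therefore locally constant near that support, and (11) applies. □

It remains to count the nodes at which a small change of the adjoint can change the control.

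**Lemma 11.** If (H) holds and $s\ge\nu$, then

$$
h^2\,\#\{x\in\omega_h:|p_\nu(x)|\le s\}\le c\,(L_hs+\varepsilon).
$$

*Proof:* We may assume that $s$, and hence $\nu$, is small. The nodes in question then lie in patches centered on $\Gamma$ or, if $\omega=\Omega$, in the boundary rectangles.

In such a patch $|\partial_2p_\nu|\ge1/c$. If $s\ge\nu_h$, then $s\ge h/c$, and each grid column contains at most $cs/h$ of the nodes. If $s<\nu_h$, apply Lemma 7 with $v=0$. The nodes satisfy $|x_2-f(x_1)|\le cs\le h^{1/3}$, and $x_1\in J^*$ because they lie in $\omega$. Now (15) gives the claim.

In a rectangle of type I the nodes satisfy $x_2\min\{x_1,1-x_1\}\le cs$. There are at most $cL_hs/h^2$ such nodes.

In a rectangle of type II they satisfy $x_2|x_1-f(x_2)|\le cs$, where $|f''|\simeq1$. By (15) and (16), a block $r\le x_2<2r$ with $r=2^jh$ contains at most

$$
c\,\big(sh^{-2}+rh^{-2/3}+h^{-1/2}\big)
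$$

of them. Summing over the $O(L_h)$ blocks and multiplying by $h^2$ gives $c(L_hs+h^{4/3})$. As before, $h^{4/3}\le\varepsilon$ when this type occurs. □

*Proof of Theorem 1:* Let $(v_h,s_h)$ satisfy the pointwise optimality condition on $\omega_h$, and let $|s_h-p|_\infty\le\delta$ with $\delta>0$. Where $|p|>K\nu+\delta$, the values $v_h$ and $u$ equal the same bound. Elsewhere, (4) and the boundedness of the controls give $|v_h-u|\le c\delta/(\nu+\delta)$. By Lemma 11,

$$
|B(v_h-u)|_{\ell^r}^r\le c\Big(\frac\delta{\nu+\delta}\Big)^r\big(L_h(\nu+\delta)+\varepsilon\big),\qquad r=1,2. \tag{20}
$$

First take $(v_h,s_h)=(\hat u,\hat p)$ and $\delta=ch^{7/5}$. This gives

$$
|B(\hat u-u)|_{\ell^1}\le c(L_hh^{7/5}+\varepsilon)\le c\varepsilon.
$$

Lemmas 4 and 10 now prove (8). Then (20) with $(v_h,s_h)=(u_h,p_h)$ and $\delta=c\varepsilon$ proves (9). □

For $\nu=0$ and curvature with only simple zeros, the proof shows that $u_h$ equals the exact control at all but $O(L_hh^{-2/3})$ nodes. By comparison, about $h^{-1}$ nodes are adjacent to a switching curve.

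## 6. Lower bounds

Let $g=0$, $\underline u=0$ and $\bar u=1$. Let $G$ be a smooth domain with $\bar G\subset\Omega$. We consider two problems in which $Bu=1_G$.

*Case 1.* Let $\omega=\Omega$ and $\nu=0$. Choose $q\in C^\infty(\bar\Omega)$ positive in $G$ and negative on $\bar\Omega\setminus\bar G$, with $\nabla q\ne0$ on $\partial G$. Put $z=S1_G-\Delta(bq)$. Then $u=1_G$ and $p=bq$ solve (3).

*Case 2.* Let $\omega=G$ and $\nu\in[0,1]$, and let $z$ be a constant with $(z-\frac18)\min_{\bar G}b>1$. The maximum principle gives $y,y_h\le\frac18$. Since $-\Delta b\le1$ and $A_hb\le1$, it also gives $p,p_h\ge(z-\frac18)b$. Hence $u=1$ in $\omega$ and $u_h=1$ in $\omega_h$.

In both cases (2) and (H) hold, and $\Sigma=\partial G$. Suppose that near $x^0=(\frac12,\frac13)$ the domain $G$ is given by $x_2<f(x_1)$.

**Theorem 3.** In Cases 1 and 2, the following holds for all large $n$ not divisible by three.

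(a) If $f(t)=\frac13+(t-\frac12)^3$, then $|y_h-y|_0\ge h^{4/3}/c$.

(b) If $f(t)=\frac13$, then $|y_h-y|_0\ge h/c$.

In (a), the rest of $\partial G$ can be chosen, as in Lemma 2, so that all zeros of the curvature are simple. Thus the order $4/3$ in Theorems 1 and 2 cannot be improved in that class. Part (b) shows that some condition on the curvature is necessary.

*Proof:* Put $\delta=|y_h-y|_0+h^{7/5}$. By (13), $|p_h-p|_\infty\le c\delta$. Hence, near $x^0$, the grid functions $Bu_h$ and $1_{\bar G}$ can differ only at nodes with $|x_2-f(x_1)|\le c\delta$. For a small $r>0$, let $\mathcal N$ be the number of nodes that satisfy this inequality and $|x_1-\frac12|\le r$.

Let $\phi=\phi_1((x-x^0)/r)$, where $\phi_1$ is smooth and supported in the unit disc, with $0\le\phi_1\le1$ and $\phi_1(0)=1$. The variation of $W(t)=\phi(t,f(t))$ is bounded independently of $r$. Testing the two state equations with $\phi$ and using (11), we get

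$$
(Bu_h,\phi)_h-\int_G\phi=(y_h-y,A_h\phi)_h+O(h^2),
$$

with a constant depending on $r$. Together with (17), this gives

$$
h^2\Big|\sum_i\psi\big(f(ih)/h\big)W(ih)\Big|\le c_r\delta+h^2\mathcal N. \tag{21}
$$

In (b), $\psi(f(ih)/h)=\psi(n/3)=\pm\frac16$, so the left-hand side has exact order $h$. Moreover, $\mathcal N=0$ if $c\delta<h/3$. This proves (b).

Suppose that (a) fails. Then $\delta=o(h^{4/3})$ along a sequence on which the fractional part $\theta\in\{\frac13,\frac23\}$ of $n/3$ is constant. The points $s_i=(ih-\frac12)h^{-1/3}$ have spacing $h^{2/3}$, and

$$
f(ih)/h\equiv\theta+s_i^3\pmod 1.
$$

Fix $T\ge1$. By convergence of Riemann sums, the indices with $|s_i|\le T$ contribute

$$
h^{-2/3}\Big(\int_{-T}^T\psi(\theta+s^3)\,ds+o(1)\Big)
$$

to the sum in (21). They contribute $o(h^{-2/3})$ to $\mathcal N$, since $\delta/h\to0$.

On each of the two intervals $Th^{1/3}<|t-\frac12|\le r$, a dyadic decomposition and (16) give $\Theta\le ch^{-2/3}(r+T^{-1/2})$. By summation by parts and (15), these intervals contribute at most $ch^{-2/3}(r+T^{-1/2}+o(1))$ to the sum and to $\mathcal N$. Dividing (21) by $h^{4/3}$ and passing to the limit, we find

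$$
\Big|\int_{-T}^T\psi(\theta+s^3)\,ds\Big|\le c\,(r+T^{-1/2}), \tag{22}
$$

with $c$ independent of $r$ and $T$.

The integrals for the two values of $\theta$ differ only in sign. The function $\psi(\frac13+\tau)+\psi(\frac13-\tau)$ has period one and takes the values $-\frac13,\frac23,-\frac13$ on the three thirds of $(0,1)$. If $T^3$ is an integer, the substitution $\tau=s^3$ shows that the left-hand side of (22) equals

$$
\frac19\sum_{j=0}^{T^3-1}\int_j^{j+1/3}\Big(\tau^{-2/3}-2\big(\tau+\tfrac13\big)^{-2/3}+\big(\tau+\tfrac23\big)^{-2/3}\Big)d\tau .
$$

Every term is positive by strict convexity, so the sum is at least its first term. This contradicts (22) for small $r$ and large $T$. □

We finally consider circular control regions, which were used in the experiments of [1]. In Case 2, let $G$ be the disc with center $(\frac12,\frac12)$ and radius $a\in[\frac18,\frac14]$. Our theorems give the order $1.37$. Let $n$ be even, and test the state equations with a fixed $\phi\in C_c^\infty(\Omega)$ that equals one on all these discs. We obtain

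$$
h^2\,\big|\#\{k\in\mathbb Z^2:|k|<an\}-\pi(an)^2\big|\le c\,\big(|y_h-y|_0+h^2\big).
$$

An error estimate of order $\gamma\le2$, uniform in $a$, would therefore give the remainder $O(R^{2-\gamma})$ in the Gauss circle problem. Hardy [10] proved that this remainder is not $O(R^{1/2})$, so no such estimate holds with $\gamma=3/2$. The order $1.37$ corresponds to Huxley's exponent $131/208$. Slightly smaller exponents for the circle are reported in the preprints [4, 16].

## 7. Conclusions

For smooth data and a regular switching curve, we bounded the error of the five-point optimality system in terms of the curvature of its interfaces, uniformly for $0\le\nu\le1$. If the curvature has only simple zeros, the state and the adjoint converge with order $4/3$, and the state estimate is sharp. For fixed $\nu>0$, only the geometry of the control region enters.

Assumption (H) excludes chattering controls and switching lines that cross, so the uniform estimate does not cover these cases. In the strictly curved case we proved the order $1.37$ but did not determine the optimal order, which is constrained by the circle problem.
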